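# Quantized Spectral Super-Resolution: Minimax Bounds and Nulling Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nonadaptive linear measurements, each read by a $b$-bit scalar quantizer, are needed to resolve sinusoids that are closer than the Rayleigh length $1/n$. Let the separation be $\delta/n$, let clusters contain up to $\ell\ge2$ tones, and let $\sigma$ be the noise level at the quantizer input. Put $p=2\ell-1$ and $w=\sigma+\delta^p$. For dynamic range at least $4^\ell$, every choice of unit-norm measurement vectors, quantizers and decoder needs on the order of
$$M=(w/\delta^p)^2\max\{1,(2^bw)^{-1/p}\}$$
measurements. Gaussian matrices obey the same bound with the exponent $1/p$ replaced by $1$. We attain $M$ at every noise level and bit depth, up to logarithms and a factor equal to the number of tones $K$. This holds for fixed dynamic range and tight clusters that are logarithmically many Rayleigh lengths apart. In particular, the cost of noiseless one-bit super-resolution is nearly linear in $1/\delta$, while Gaussian matrices need order $\delta^{-(2\ell-1)}$. For fixed $K$ and quasi-polynomially small noise, we remove the cluster assumption and show that the dynamic range costs only logarithms. For $K\ge3$ and one-bit measurements, polynomially small noise is provably not enough for this. The constructions require $n$ to be at least polylogarithmic in the other parameters.

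## I. Introduction

Radar, array processing and spectrum sensing often require telling apart sinusoids whose frequencies differ by less than $1/n$, where $n$ is the length of the record. In wideband systems the converters that digitize the data deliver few bits. It is therefore important to know what resolution a given number of coarse measurements can provide.

Fu and Chi [1] asked how the number of measurements trades against the bit depth in high-resolution spectrum estimation. They derived the Cramér–Rao bound for a given matrix and quantizer. Evaluating it on a Gaussian matrix, they observed a noise-limited and a quantization-limited regime. They also proved a recovery guarantee for frequencies at least $4/n$ apart. This leaves open the limit over all matrices, quantizers and estimators, especially below the Rayleigh length.

Existing theory suggests a pessimistic answer. Two different clusters of $\ell$ tones with spacing $\delta/n$ can produce signals at relative distance $\delta^{2\ell-1}$ [2]–[4]. No matrix allows signal reconstruction from $m$ memoryless $b$-bit measurements with error below order $1/(m2^b)$ [6], [7]. One would thus expect $m2^b\gtrsim\delta^{-(2\ell-1)}$ to be necessary.

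We show that this is correct for Gaussian matrices and wrong in general. Frequencies can be resolved long before the signal is known to accuracy $\delta^{2\ell-1}$.

### A. Our Contributions

We first prove that every design needs $m\gtrsim M$ measurements, at all noise levels and bit depths, provided the dynamic range is at least $4^\ell$ (Theorem 1). The first factor of $M$ is the cost of noise and the second is the cost of quantization. For Gaussian matrices the second factor is raised to the power $2\ell-1$.

We then give a design and an explicit decoder that use $KM$ measurements up to logarithmic factors (Theorem 2). The assumptions are a fixed dynamic range, clusters of diameter $O(\delta/n)$, and gaps of order $\log(K/\delta)/n$ between clusters. For fixed $K$, this determines the trade-off among resolution, noise, bit depth and sample complexity in the clustered model up to logarithms. The measurements place a null on each cluster before quantization. Since the cluster's location is unknown, many null positions are tried, and each measurement tries many at once.

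Finally, we consider arbitrary configurations of a fixed number of tones. If the noise is quasi-polynomially small in $\delta$, the same rate is attained up to logarithms, and a large dynamic range costs only logarithms (Theorem 3). Without noise, plain signs suffice (Corollary 1). Some such condition on the noise is necessary: for $K\ge3$, $b=1$ and $\sigma$ equal to any fixed power of $\delta$, the exponent of $1/\delta$ is strictly greater than one (Theorem 4).

### B. Related Work

Without quantization, the stability of sub-Rayleigh recovery was studied by Donoho [2]. The exponent $2\ell-1$ was established on a grid in [3] and for off-grid clusters in [4]; see [5] for multiple clusters. Our hard pair of signals is the usual finite-difference example from this literature.

For sparse vectors in a finite dictionary, near-optimal Euclidean error rates are known without noise [6], [7] and for noisy binary measurements [8]. The bit-depth trade-off for signal error is studied in [9], [10]. Güntürk and Li [11] treat quantized Fourier samples of well-separated tones. They obtain fast error decay using noise shaping, a quantizer with memory that lies outside our model. To our knowledge, earlier work gives neither a quantization-dependent sub-Rayleigh lower bound for all matrices nor a memoryless scheme that improves on $\delta^{-(2\ell-1)}$.

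Several ingredients are borrowed. Designed matrices are used for one-bit support recovery on a grid [12], and analog combining before quantization is the theme of [13]. Suppressing a dominant component before detection underlies nulling interferometry [14] and mode sorting in optics [15]. Flat windows, hashing and medians come from sketching and sparse Fourier transforms [16], [17]. Our test is a regularized Capon spectrum [18]. The lower bound uses the classical proof of Kolmogorov's weak-type inequality [19] and a sublevel set estimate [20].

### C. Paper Organization and Notations

Section II sets up the problem and Section III gives the lower bounds. Section IV presents the design and decoder, Section V treats arbitrary configurations, and Section VI concludes. Proofs are in the appendices.

We write $j=\sqrt{-1}$ and $\langle\boldsymbol a,\boldsymbol x\rangle=\boldsymbol a^{\mathsf H}\boldsymbol x$. Frequencies lie on the circle $\mathbb R/\mathbb Z$ with the wrap-around distance. The Lebesgue measure or cardinality of a set $E$ is $|E|$, and $[s]_Z$ is the point of $[-Z,Z]$ nearest to $s$. Constants $c,C$ may change between occurrences and depend only on the parameters indicated in each statement.

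## II. Problem Formulation

Let $\boldsymbol v(f)=[1,e^{j2\pi f},\dots,e^{j2\pi(n-1)f}]^{\mathsf T}$. The class $\mathcal X(K,\Delta,R)$ consists of the signals
$$\boldsymbol x=\sum_k c_k\boldsymbol v(f_k)$$
that have between one and $K$ tones, pairwise frequency distances at least $\Delta$, and amplitudes $1\le|c_k|\le R$. We put $\delta=n\Delta$ and assume $\delta\le1/2$. Thus $1/\delta$ is the super-resolution factor and $R$ is the dynamic range.

For $2\le\ell\le K$, $\beta\ge\ell$ and $\Gamma>0$, the *clustered class* $\mathcal X_{\rm cl}\subset\mathcal X(K,\Delta,R)$ contains the signals whose tones split into clusters with at most $\ell$ members and diameter at most $\beta\Delta$. Different clusters must be at least $\Gamma/n$ apart. Throughout, $p=2\ell-1$.

The observations are
$$y_i=\mathcal Q_i(\Re z_i)+j\mathcal Q_i(\Im z_i),\qquad z_i=\langle\boldsymbol a_i,\boldsymbol x\rangle+\sigma\xi_i,\qquad i=1,\dots,m.$$
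Here $\sigma\ge0$, the $\xi_i$ are i.i.d. $\mathcal{CN}(0,1)$, and $\|\boldsymbol a_i\|_2\le1$. Each $\mathcal Q_i$ reports which of at most $2^b$ intervals contains its input. The measurement model of [1], divided by $\sqrt n$, has $\boldsymbol a_i\sim\mathcal{CN}(0,\boldsymbol I/n)$.

A *design* is a possibly random list $(\boldsymbol a_i,\mathcal Q_i)_{i\le m}$. It may depend on the class and on $\sigma$, it is independent of the signal and the noise, and it is known to the decoder.

A design and decoder *resolve* a class if, for each signal in the class, the following holds with probability at least $3/4$. The output has as many points as the signal has tones, and each $f_k$ is at distance less than $\Delta/4$ from an output point.

## III. Minimax Lower Bounds and Trade-offs

### A. Bounds for General and Gaussian Matrices

With $w=\sigma+\delta^p$, define
$$M=\frac{w^2}{\delta^{2p}}\max\{1,(2^bw)^{-1/p}\},\qquad M_{\rm G}=\frac{w^2}{\delta^{2p}}\max\{1,(2^bw)^{-1}\}.\tag{1}$$

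**Theorem 1.** *Let $n\ge\ell\ge2$ and $R\ge4^\ell$. There is $c=c(\ell)>0$ such that, for all $\sigma\ge0$ and $b\ge1$:*

*(a) Every design that resolves $\mathcal X_{\rm cl}$ has $m\ge cM$.*

*(b) If instead the $\boldsymbol a_i$ are i.i.d. $\mathcal{CN}(0,\boldsymbol I/n)$, resolving $\mathcal X_{\rm cl}$ requires $m\ge c\max\{M_{\rm G},R/2^b\}$. This holds even if the quantizers depend on the matrix.*

The proof is in Appendix A. The response of a measurement to a tone is a trigonometric polynomial in the frequency. A coarse quantizer reveals the inner structure of a cluster only where this response is small compared with its $p$-th difference. We show that this cannot happen on a large set.

### B. Bit Depth versus Sample Complexity

The two bounds have the following orders.

| Regime | $M$ | $M_{\rm G}$ |
|---|---|---|
| $\sigma\le\delta^p\le2^{-b}$ | $\delta^{-1}2^{-b/p}$ | $\delta^{-p}2^{-b}$ |
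| $\delta^p\le\sigma\le2^{-b}$ | $\sigma^{2-1/p}\delta^{-2p}2^{-b/p}$ | $\sigma\delta^{-2p}2^{-b}$ |
| $\sigma\ge\max\{\delta^p,2^{-b}\}$ | $\sigma^2\delta^{-2p}$ | $\sigma^2\delta^{-2p}$ |

Under the assumptions of Theorems 1 and 2 with $K$ fixed, $M$ is the true sample complexity up to logarithms. Up to those factors, each additional bit saves a factor $2^{1/p}$ in measurements until $b=\log_2(1/w)$, and saves nothing afterwards.

If the cost is the number of bits $mb$, this depth is the right choice, with one bit sufficing when $w\gtrsim1$. If the cost is the number of comparators $m2^b$, one bit is the right choice at every noise level.

## IV. Nulling Measurements for Quantized Super-Resolution

We describe the construction in a form that also covers Section V.

### A. Windows and Local Moments

Fix an integer $q\ge1$ with $n\ge400q$, and put
$$N=\Big\lfloor\frac n{400q}\Big\rfloor,\qquad u=\frac1{42N},\qquad\varepsilon=\frac{N\Delta}2,\qquad\psi(f)=\sin(2\pi Nf).$$
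Then
$$\frac\delta{1600q}\le\varepsilon\le\frac\delta{800q},\qquad\pi N\le\psi'\le2\pi N\ \text{ on }[-7u,7u].\tag{2}$$
In particular, points of $[-7u,7u]$ that are at least $\Delta/4$ apart have images under $\psi$ at least $\pi\varepsilon/2$ apart.

Let $r=168N$, and let $J$ be $(\sin\pi rf/(r\sin\pi f))^{2q}$ normalized to have integral one. Before normalization, this function is at most $(2r|f|)^{-2q}$, and it is at least $(2/\pi)^{2q}$ for $|f|\le1/(2r)$. Hence the mass of $J$ outside $[-u,u]$ is at most $8(\pi/16)^{2q}\le e^{-q}$.

The window $W=J*\mathbb I_{[-6u,6u]}$ is therefore a trigonometric polynomial of degree at most $168Nq$. It takes values in $[0,1]$, and $W\ge1/2$ on $[-5u,5u]$.

The remaining parameters are:

- a null width $\eta\in[\varepsilon,1]$ and a grid step $\rho\in(0,1]$;
- a saturation level $B\ge0$ and a gain $\kappa>0$;
- a finite family $\mathcal G$ of real polynomials.

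Set
$$\omega=c_*(\varepsilon/\eta)^p,\qquad c_*=\big(8^{\ell+1}(\ell+2)^2\big)^{-1}.$$
We require, for all $G\in\mathcal G$,
$$\deg G\le q-p,\qquad\kappa\max_{[-1,1]}|G|\le\eta^p,\qquad4KRe^{-q}\le\kappa\omega.\tag{3}$$

Take $\lceil42/\rho\rceil$ equally spaced offsets $\theta\in[0,1/N)$. The *centers* $\phi=\theta+\nu/N$, $0\le\nu<N$, form a grid of spacing at most $\rho u$. A *block* is a pair $(\phi,G)$ with $G\in\mathcal G$. Its moments are
$$\mu_i=\sum_{k:\,|f_k-\phi|\le7u}c_kW(f_k-\phi)\,G(t_k)\,(t_k/\eta)^i,\qquad t_k=\psi(f_k-\phi),\quad0\le i\le p.\tag{4}$$
Here we have absorbed the phase $e^{j2\pi n_0f_k}$, with $n_0=\lfloor(n-1)/2\rfloor$, into $c_k$.

### B. Measurements and Decoder

We hash the indices $\nu$ at random into $20K$ buckets. For each bucket $\mathcal B$ and each $\theta$, $G$ and $i$, we measure with the frequency response
$$P(f)=\kappa\,G(\psi(f-\theta))\Big(\frac{\psi(f-\theta)}\eta\Big)^i\sum_{\nu\in\mathcal B}W(f-\theta-\nu/N),\tag{5}$$
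using uniform quantizers with random offsets. Repeating this and taking medians estimates all the moments. The next two lemmas are proved in Appendix C.

**Lemma 1.** *Assume (3). There is a design with*
$$m\le C(\ell)\,K\,\frac{|\mathcal G|}\rho\,\log\Big(\frac{n|\mathcal G|}\rho\Big)\Big(1+\frac\sigma{\kappa\omega}\Big)^2\Big(1+\frac{\kappa(B+1)}{2^b(\sigma+\kappa\omega)}\Big)\tag{6}$$
*that yields estimates $\hat\mu_i$ with the following property. For each $\boldsymbol x\in\mathcal X(K,\Delta,R)$, with probability at least $1-1/n$, all blocks and all $i$ satisfy*
$$|\Re\hat\mu_i-[\Re\mu_i]_{B+3}|\le\omega/2,\qquad|\Im\hat\mu_i-[\Im\mu_i]_{B+3}|\le\omega/2.$$

Call a block *unsaturated* if $\max_i|\hat\mu_i|\le B+2$. For such a block, form the $\ell\times(\ell+1)$ Hankel matrix $\hat{\boldsymbol H}=(\hat\mu_{i+i'})$, indexed from zero. Identify $\boldsymbol g\in\mathbb C^{\ell+1}$ with the polynomial $g(\tau)=\sum_ig_i\tau^i$, and for real $\tau$ let
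$$V(\tau)^2=\min_{g(\tau)=1}\big(\|\hat{\boldsymbol H}\boldsymbol g\|_2^2+\omega^2\|\boldsymbol g\|_2^2\big),\qquad\Theta(\tau)=\frac1{4(\ell+2)}\Big(\frac{\varepsilon/\eta}{2+|\tau|}\Big)^{\ell-1}.$$
The block *excludes* a frequency $f$ if, with $t=\psi(f-\phi)$,
$$|f-\phi|\le5u,\qquad G(t)\ge1/2,\qquad V(t/\eta)<\Theta(t/\eta).\tag{7}$$
The decoder removes all frequencies excluded by unsaturated blocks. It returns a maximal subset of the remainder with pairwise distances at least $\Delta/2$.

With $\boldsymbol\tau=[1,\tau,\dots,\tau^\ell]^{\mathsf T}$, the function $V(\tau)^{-2}=\boldsymbol\tau^{\mathsf T}(\hat{\boldsymbol H}^{\mathsf H}\hat{\boldsymbol H}+\omega^2\boldsymbol I)^{-1}\boldsymbol\tau$ is a polynomial. Each of the at most $nm$ blocks therefore needs one small matrix inversion and univariate root finding. The exact number of tones is not used.

### C. Performance Guarantees

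**Lemma 2.** *Suppose that every arc of length $14u$ contains at most $\ell$ tones and that the event of Lemma 1 holds.*

*(a) No true frequency is excluded.*

*(b) Suppose that each tone in the sum (4) for a block is either **near**, meaning $|t_k|\le\eta$ and $|G(t_k)|\le1$, or **nulled**, meaning $|G(t_k)|\le\omega\eta^p/(\ell R)$. Suppose also that the near tones have total amplitude at most $B$. Then the block is unsaturated. It excludes every $f$ that meets the first two conditions in (7) and is at least $\Delta/4$ from all tones.*

For clustered signals, $\mathcal G=\{1\}$ is enough.

**Theorem 2.** *Fix $\ell\ge2$, $\beta\ge\ell$ and $R\ge1$. There is $C=C(\ell,\beta,R)$ such that the following holds whenever $\min\{n,\Gamma\}\ge C\log(K/\delta)$. For every $\sigma\ge0$ and $b\ge1$, the above scheme with suitable parameters resolves $\mathcal X_{\rm cl}$, with failure probability at most $1/n$, using*
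$$m\le C\,K\,M\,\log(1/\Delta)\,\log^{2p}(K/\delta)$$
*measurements.*

The proof is in Appendix D. The null width is chosen so that a cluster inside the null roughly fills the range of the quantizer, which gives $\eta^p\approx2^bw$. About $1/\eta$ offsets must then be tried, and this is the second factor of $M$.

## V. Extension to Arbitrary Configurations

In general, tones may occur at many scales between $\Delta$ and $1/n$. A tone at an intermediate distance is neither inside the null nor outside the window. We suppress such tones with the polynomials $G$, whose zeros have multiplicities that grow with the scale.

**Theorem 3.** *Let $K\ge2$, $R\ge1$, $\delta\le\delta_0(K)$, $\Lambda=\log(R/\delta)$ and $n\ge800\Lambda^{K+2}$. Choose $\alpha\in[\delta,1/2]$, and suppose that*
$$\sigma\le(\delta/R)^{11d^K},\qquad\text{where }d=\lceil8K\Lambda/\log(1/\alpha)\rceil.$$
*Then, for every $b\ge1$, the scheme of Section IV resolves all of $\mathcal X(K,\Delta,R)$, with failure probability at most $1/n$, using*
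$$m\le C(K)\,\alpha^{-K}\Lambda^{4K}\log n\cdot\max\Big\{1,\ \frac1\delta\min\{1,R/2^b\}^{1/(2K-1)}\Big\}.$$

The proof is in Appendix E. For $\alpha=1/2$ and fixed $R\ge4^K$, this matches Theorem 1(a) with $\ell=K$ up to logarithms. For $b=1$, the dependence on $R$ is polylogarithmic, whereas it is at least linear for Gaussian matrices.

One may also take $\alpha=\delta^{\gamma/K}$ for a fixed $\gamma\in(0,1]$ and small $\delta$. If $R\le1/\delta$, then $d$ is bounded, so polynomially small noise suffices at the price of a factor $\delta^{-\gamma}$.

**Corollary 1.** *Let $\sigma=0$, $K\ge2$, $\delta\le\delta_0(K)$ and $n\ge C(K)\log^{K+2}(R/\Delta)$. Then $\mathcal X(K,\Delta,R)$ can be resolved from $C(K)\,\delta^{-1}\log^{4K+1}(R/\Delta)$ measurements with every $\mathcal Q_i=\operatorname{sign}$.*

At polynomial noise levels, some polynomial loss is unavoidable.

**Theorem 4.** *Let $K\ge3$, $R\ge16$ and $b=1$. Let $\sigma\ge\delta^\chi$ for an integer $\chi\ge1$, and let $\delta\le\delta_0(\chi)$. Every design that resolves $\mathcal X(K,\Delta,R)$ has*
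$$m\ge c(\chi)\,\delta^{-1-1/(2\chi+8)}.$$

The proof is in Appendix F. If $\sigma=\delta^\chi$ with $\chi\ge2K-1$, then $M\asymp1/\delta$ for $\ell=K$ and $b=1$. Hence Theorem 2 does not extend to arbitrary configurations.

## VI. Concluding Remarks

For a fixed number of clustered tones of fixed dynamic range $R\ge4^\ell$, the quantity $M$ in (1) gives the number of quantized measurements needed for super-resolution, up to logarithms, at all noise levels and bit depths. The cost of quantization is the $(2\ell-1)$-th root of the factor that Gaussian matrices must pay.

Three limitations remain. We have not determined the exact exponent for multiscale configurations at polynomial noise levels, which Theorems 3 and 4 only bracket. Our constants and logarithmic factors are large, so the results describe scaling and do not establish gains at small sizes. Finally, as in [1], the measurement vectors are realized exactly and the noise enters after mixing. Errors in the analog weights would limit the depth of the nulls.

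## Appendix A: Proof of Theorem 1

Let $\mathrm{He}^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. This quantity is subadditive over products, and the total variation distance is at most $\mathrm{He}$.

Draw a pair of signals $\boldsymbol x_\pm$ independently of the design, so that no output is correct for both. A decoder that resolves the class forces the expected total variation distance between the two laws of the data, given the pair and the design, to be at least $1/2$. By Jensen's inequality,
$$\sum\mathbb E\,\mathrm{He}^2\ge1/4,\tag{8}$$
where the sum runs over the $2m$ real outputs. We bound each term using two lemmas, proved in Appendix B.

**Lemma 3.** *Fix a quantizer with at most $2^b$ intervals, and numbers $y\ge0$ and $Z>0$. Let $s$ be a random variable with density at most $C/Z$, and let $|s_\pm-s|\le y$. Given $s_\pm$, compare the laws of the quantized values of $s_\pm+\mathcal N(0,\sigma^2/2)$. Then*
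$$\mathbb E\,\mathrm{He}^2\le C\min\Big\{1,\frac{2^by}Z\Big\},\qquad\text{and if }\sigma>0,\qquad\mathbb E\,\mathrm{He}^2\le C\frac{y^2}{\sigma^2}\min\Big\{1,\frac{2^b\sigma}Z\Big\}.$$

**Lemma 4.** *Let $P(f)=\langle\boldsymbol a,\boldsymbol v(f)\rangle$ with $\|\boldsymbol a\|_2\le1$, and let $\mathcal TP(f)=P(f+\Delta/2)$. For $p\ge2$, put $D=(1-\mathcal T)^pP$ and $S=(1+\mathcal T)^pP$. With $C=C(p)$,*
$$|\{f:|D|>\lambda|S|\}|\le C\delta\lambda^{-1/p}\qquad(0<\lambda\le1),\tag{9}$$
$$\int_{\{|S|\le\tau\}}|D|^2\,df\le C\delta^{2p}\min\{1,\tau^{1/p}\}\qquad(\tau\ge\delta^p).\tag{10}$$

Take $f$ uniform on the circle, and independently take $\zeta$ uniform on the square $[1,\frac32]+j[0,\frac12]$. With $0\le k\le p$, let
$$\boldsymbol x_+=\zeta\sum_{k\text{ even}}\binom pk\boldsymbol v(f+k\Delta/2),\qquad\boldsymbol x_-=\zeta\sum_{k\text{ odd}}\binom pk\boldsymbol v(f+k\Delta/2).\tag{11}$$
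Each signal is one cluster of $\ell$ tones with amplitudes in $[1,4^\ell]$. Their frequency sets are $\Delta/2$ apart, so no output is correct for both.

We have $\langle\boldsymbol a,\boldsymbol x_\pm\rangle=\zeta(S\pm D)/2$. Given $f$, the real and imaginary parts of $\zeta S/2$ have density at most $C/|S|$. Lemma 3 thus applies with $y=|D|$ and $Z=|S|$.

If $\sigma\le\delta^p$, then (9) gives
$$\mathbb E\,\mathrm{He}^2\le C\int_0^1|\{|D|>2^{-b}\lambda|S|\}|\,d\lambda\le C\min\{1,\delta2^{b/p}\}\le C/M.$$
If $\sigma>\delta^p$, then (10) gives
$$\mathbb E\,\mathrm{He}^2\le\frac C{\sigma^2}\int_0^1\int_{\{|S|\le2^b\sigma/\lambda\}}|D|^2\,df\,d\lambda\le C\frac{\delta^{2p}}{\sigma^2}\min\{1,(2^b\sigma)^{1/p}\}\le C/M.$$
Both bounds use $\int_0^1\lambda^{-1/p}d\lambda<\infty$. Together with (8), they prove (a).

For (b), fix $f$. Then $D$ and $S$ are circular complex Gaussians with $\mathbb E|D|^2\le(\pi\delta)^{2p}$ and $\mathbb E|S|^2\ge1$. Thus $\mathbb E|S|^{-3/2}\le C$, and Hölder's inequality gives $\mathbb E(|D|^k/|S|)\le C\delta^{kp}$ for $k=1,2$. The same two cases of Lemma 3 now yield $\mathbb E\,\mathrm{He}^2\le C/M_{\rm G}$.

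Finally, compare $\frac R2\zeta\boldsymbol v(f)$ with $\frac R2\zeta\boldsymbol v(f)+\boldsymbol v(f+\Delta)$. Apply Lemma 3 with $y=|P(f+\Delta)|$ and $Z=R|P(f)|$. Hölder's inequality gives $\mathbb E\,\mathrm{He}^2\le C2^b/R$, and (8) completes the proof. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Assume $y>0$. Let $I$ be the quantizer cell containing $s$, and let $r$ be the distance from $s$ to the nearest threshold. We claim that
$$\mathrm{He}^2\le C\frac{y^2}{(\sigma+y)^2}\exp\Big(-\frac{cr^2}{(\sigma+y)^2}\Big).\tag{12}$$

Write $P_\pm$ for the laws before quantization. If $y\ge\sigma$, the claim follows from $\mathrm{He}^2\le2P_+(I^c)+2P_-(I^c)$ and the Gaussian tail bound. If $y<\sigma$ and $r\le4\sigma$, it follows from the bound $Cy^2/\sigma^2$ for unquantized data.

In the remaining case $P_\pm(I)\ge1/2$. The cell $I$ then contributes at most $(\sqrt{P_+(I^c)}-\sqrt{P_-(I^c)})^2$. Let $\varphi_\mu$ be the $\mathcal N(\mu,\sigma^2/2)$ density. By Cauchy–Schwarz, and by integrating the derivative of $\sqrt{\varphi_\mu}$ in $\mu$,
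$$\mathrm{He}^2\le2\int_{I^c}\big(\sqrt{\varphi_{s_+}}-\sqrt{\varphi_{s_-}}\big)^2\le8y^2\sup_{|\mu-s|\le y}\int_{|t-s|\ge r}\frac{(t-\mu)^2}{\sigma^4}\varphi_\mu(t)\,dt.$$
This gives (12).

There are fewer than $2^b$ thresholds, so the exponential in (12) has expectation at most $C\min\{1,2^b(\sigma+y)/Z\}$. Both assertions follow. ∎

*Proof of (9).* Put $h=\Delta/2$, and first consider the analogous statement for $p=1$. View $P$ as a polynomial in $z=e^{j2\pi f}$ with fewer than $n$ zeros $z_k$. By perturbation and Fatou's lemma, we may assume that no zero lies on the unit circle. If $n_2$ zeros lie outside it, then
$$\frac{P'(f)}{j2\pi P(f)}=\sum_k\frac z{z-z_k}=\overline{F_1(z)}+n_2-F_2(z),$$
where
$$F_1(z)=\sum_{|z_k|<1}\frac1{1-\bar z_kz},\qquad F_2(z)=\sum_{|z_k|>1}\frac1{1-z/z_k}.$$

Each $F_i$ is analytic on the closed disc, has nonnegative real part, and satisfies $F_i(0)\in[0,n]$. The averages $\tilde F_i(z)=h^{-1}\int_0^hF_i(e^{j2\pi s}z)\,ds$ share these properties. For any such $F$ and any $t>0$, the harmonic function $\Re\,(F/(F+t))$ is nonnegative, and it is at least $1/2$ wherever $|F|\ge t$. The mean value property gives $|\{f:|F|\ge t\}|\le2n/t$.

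Take $t=\lambda/(6\pi h)$. We may assume $t\ge n$, since otherwise the claim is trivial. Integrating $P'/P$ gives
$$\mathcal TP/P=e^\vartheta,\qquad\vartheta=j2\pi h\big(\overline{\tilde F_1}+n_2-\tilde F_2\big).$$
Outside a set of measure $4n/t=12\pi\delta/\lambda$, we have $|\vartheta|\le\lambda$, and hence
$$\frac{|(1-\mathcal T)P|}{|(1+\mathcal T)P|}=|\tanh(\vartheta/2)|\le\lambda.$$

For general $p$, apply this with $\lambda^{1/p}$ to each polynomial $(1-\mathcal T)^k(1+\mathcal T)^{p-1-k}P$, $0\le k<p$. Chaining the $p$ inequalities gives $|D|\le\lambda|S|$ outside a set of measure $12\pi p\delta\lambda^{-1/p}$. ∎

*Proof of (10).* Parseval's identity gives $\|D\|_2\le(\pi\delta)^p$ and $\|S\|_2\le2^p$. It remains to prove the bound with $\tau^{1/p}$.

The $l$-th Fourier coefficient of $D$ is $(-j\tan\pi hl)^p$ times that of $S$, and $\pi hl\le\pi\delta/2\le\pi/4$. Therefore
$$\|D-(-h/2)^pS^{(p)}\|_2^2\le C\delta^{2p+4}\le C\delta^{2p}\tau^{1/p}.$$
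Let $g(t)$ be the real or the imaginary part of $S(t/n)$. It suffices to show that
$$\int_0^n|g^{(p)}|^2\,\mathbb I_{\{|g|\le\tau\}}\,dt\le Cn\tau^{1/p}.\tag{13}$$

For each of the $n$ unit intervals $I$, let $\Omega_I=\max_I(|g^{(p)}|+|g^{(p+1)}|)$. The inequality $\max_I|F|^2\le2\int_I(|F|^2+|F'|^2)$ and Parseval's identity give $\sum_I\Omega_I^2\le Cn$.

We use the following sublevel estimate [20]. If a real function satisfies $|g^{(p)}|\ge y$ on an interval, then $\{|g|\le\tau\}$ has measure at most $C(p)(\tau/y)^{1/p}$ in that interval.

For $k\ge1$, put $y=2^{-k}\Omega_I$ and cut $I$ into $2^{k+1}$ equal pieces. If a piece meets $\{y<|g^{(p)}|\le2y\}$, then $|g^{(p)}|\ge y/2$ throughout that piece. This level set therefore contributes at most
$$C2^ky^2(\tau/y)^{1/p}=C\tau^{1/p}\,\Omega_I^{2-1/p}\,2^{-k(1-1/p)}$$
to the integral over $I$. Summing over $k$ and $I$, and using $\Omega_I^{2-1/p}\le1+\Omega_I^2$, proves (13). ∎

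## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The response (5) has modulus at most one, by (3) and because the intervals defining its windows are disjoint. Its degree is at most $169Nq\le n_0$. Hence $e^{j2\pi n_0f}P(f)=\langle\boldsymbol a,\boldsymbol v(f)\rangle$ for some $\boldsymbol a$ with $\|\boldsymbol a\|_2\le1$.

*Step 1: one vector.* Let $s$ be the real or the imaginary part of $\langle\boldsymbol a,\boldsymbol x\rangle$. Put
$$\omega_0=\kappa\omega/4,\qquad v=\sigma+\omega_0,\qquad Z=\kappa(B+3),\qquad k_0=\lceil Z/v\rceil,\qquad Z'=k_0v.$$
Draw $U$ uniformly from $[0,1)$. Distribute the thresholds $(k+U)v$, $-k_0\le k<k_0$, among $\lceil2k_0/(2^b-1)\rceil$ measurements with the vector $\boldsymbol a$. Let $Y$ be $v$ times the number of thresholds reached by their inputs, minus $Z'$. With $z\sim\mathcal N(0,\sigma^2/2)$,
$$\mathbb EY=\Phi(s):=\mathbb E[s+z]_{Z'}.$$
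The function $\Phi$ is nondecreasing. Since $Z'\ge\sigma$, its slope $\mathbb P(|s+z|<Z')$ is at least $1/3$ on $(-Z,Z)$.

Without noise, $Y$ is within $v$ of $[s]_{Z'}$. For each integer $k\ge0$, at most two thresholds have distance from $s$ in $[kv,(k+1)v)$. Noise changes each of these comparisons with probability at most $e^{-k^2}$. By Minkowski's inequality, $Y$ has standard deviation at most $Cv$.

Average $\lceil C(v/\omega_0)^2\rceil$ independent copies of $Y$, project the average onto $[\Phi(-Z),\Phi(Z)]$, and apply $\Phi^{-1}$. By Chebyshev's inequality, the result is within $\omega_0$ of $[s]_Z$ with probability at least $0.99$.

*Step 2: hashing.* Call an index $\nu'$ occupied if some tone is within $7u$ of $\theta+\nu'/N$ for some $\theta\in[0,1/N)$. At most $2K$ indices are occupied. Fix a center $\phi=\theta+\nu/N$. With probability at least $0.9$, the bucket of $\nu$ contains no other occupied index. The tail bound on $J$ and (3) then give
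$$|\langle\boldsymbol a,\boldsymbol x\rangle-\kappa\mu_i|\le KRe^{-q}\le\omega_0.$$
Clipping is $1$-Lipschitz. After division by $\kappa$, Step 1 therefore has the required accuracy $\omega/2$ with probability at least $0.89$.

*Step 3: repetition.* Repeat everything independently $T$ times and take medians. By Hoeffding's inequality, a given median fails with probability at most $e^{-0.3T}$. There are $4\ell N\lceil42/\rho\rceil|\mathcal G|$ medians, so $T=\lceil C(\ell)\log(n|\mathcal G|/\rho)\rceil$ suffices. Each round uses $20K\cdot2\ell\lceil42/\rho\rceil|\mathcal G|$ vectors. Multiplying by the cost of Step 1 gives (6). ∎

*Proof of Lemma 2.* Since $\omega\le1$, no clipping occurs in an unsaturated block, so $|\hat\mu_i-\mu_i|\le\omega$ there. Conversely, a block with $\max_i|\mu_i|\le B+1$ is unsaturated. Write $\lambda=\varepsilon/\eta\le1$, $\tau_k=t_k/\eta$ and $\mu_i=\sum_k\gamma_k\tau_k^i$. Let $\boldsymbol H$ be the Hankel matrix of the $\mu_i$.

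(a) Consider an unsaturated block and a tone $f_k$ that meets the first two conditions in (7). Then $|\gamma_k|\ge1/4$. Let $\boldsymbol g$ attain $V(\tau_k)$. Since $\|\boldsymbol H-\hat{\boldsymbol H}\|\le(\ell+1)\omega$,
$$\|\boldsymbol H\boldsymbol g\|_2\le(\ell+2)V(\tau_k).$$

The polynomial $F(\tau)=\prod_{i\ne k}(\tau-\tau_i)$ has degree less than $\ell$. Its coefficient vector has norm at most $\prod_{i\ne k}(1+|\tau_i|)$, and $\sum_rF_r(\boldsymbol H\boldsymbol g)_r=\gamma_kF(\tau_k)$. By (2), $|\tau_k-\tau_i|\ge\lambda$. Using $1+|\tau_i|\le1+|\tau_k|+|\tau_k-\tau_i|$, we obtain
$$\|\boldsymbol H\boldsymbol g\|_2\ge\frac14\prod_{i\ne k}\frac{|\tau_k-\tau_i|}{1+|\tau_i|}\ge\frac14\Big(\frac\lambda{2+|\tau_k|}\Big)^{\ell-1}.$$
Thus $V(\tau_k)\ge\Theta(\tau_k)$, and $f_k$ is not excluded.

(b) Let $\mu_i'$ be the contribution of the near tones. Then $|\mu_i'|\le B$ and $|\mu_i-\mu_i'|\le\omega$. The block is therefore unsaturated, and $|\hat\mu_i-\mu_i'|\le2\omega$.

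Put $\tau=\psi(f-\phi)/\eta$. Let $F$ be monic of degree $\ell$, with a root at each near $\tau_k$ and its other roots at whichever of $\pm1$ is farther from $\tau$. Its coefficient vector has norm at most $2^\ell$ and lies in the kernel of the Hankel matrix of the $\mu_i'$. Each root is at distance at least
$$\max\{\lambda,|\tau|-1\}\ge\lambda(2+|\tau|)/4$$
from $\tau$. Taking $g=F/F(\tau)$ and using $\omega=c_*\lambda^{2\ell-1}$ gives
$$V(\tau)\le\frac{(2\ell+3)\,8^\ell\,\omega}{\lambda^\ell(2+|\tau|)^\ell}<\Theta(\tau).\qquad∎$$

## Appendix D: Proof of Theorem 2

It is enough to exclude every $f$ that is at least $\Delta/4$ from all tones. Indeed, the tones themselves survive by Lemma 2(a). Survivors near the same tone are then less than $\Delta/2$ apart, and survivors near different tones are more than $\Delta/2$ apart. So the decoder returns exactly one point per tone.

Choose $\mathcal G=\{1\}$, $B=\ell R$, $q=\lceil C_1\log(K/\delta)\rceil$, and
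$$\rho=\eta=\min\{1,16\beta(2^b(\sigma+\varepsilon^p))^{1/p}\},\qquad\kappa=\eta^p.$$
Then $\kappa\omega=c_*\varepsilon^p$. For large $C_1=C_1(\ell,\beta,R)$, we have $q\ge\beta$, and (2) implies (3). It also follows that $\eta\ge16\beta\varepsilon$ and $\beta\Delta\le u$. The hypothesis ensures $\min\{n,\Gamma\}\ge500q$, so distinct clusters are more than $24u$ apart. Lemma 2 therefore applies.

Let $f$ be at least $\Delta/4$ from all tones.

*Case 1: some tone is within $4u$ of $f$.* Take the center $\phi$ nearest to that tone, so that $|f-\phi|\le5u$. All tones within $7u$ of $\phi$ belong to its cluster, and they satisfy
$$|t_k|\le2\pi N(\beta\Delta+\eta u/2)=4\pi\beta\varepsilon+\pi\eta/42\le\eta.$$
By Lemma 2(b), $f$ is excluded.

*Case 2: no tone is within $4u$ of $f$.* The tones within $12u$ of $f$, if any, belong to one cluster of diameter at most $u$. They therefore lie on one side of $f$, say in $(f+4u,f+12u]$. The center nearest to $f-4u$ has no tone within $7u$ and is within $5u$ of $f$. Again $f$ is excluded.

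It remains to count measurements. The last factor in (6) is bounded by the choice of $\eta$, and the logarithm is $O(\log(1/\Delta))$. Hence $m\le CK\log(1/\Delta)M(\varepsilon)$, where $M(\varepsilon)$ denotes $M$ with $\varepsilon$ in place of $\delta$. The quantity $\delta^{2p}M=w^2\max\{1,(2^bw)^{-1/p}\}$ increases with $\delta$. Therefore
$$M(\varepsilon)\le(\delta/\varepsilon)^{2p}M\le(1600q)^{2p}M.\qquad∎$$

## Appendix E: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Take $\ell=K$ and $q=\lceil\Lambda^{K+2}\rceil$. If $2^b\ge R$, set $B=KR$ and $\eta=\min\{1,\varepsilon(2^b/R)^{1/p}\}$. Otherwise set $B=0$ and $\eta=\varepsilon$.

Let $\Sigma=\{(1-\alpha)^{i/2}:i=0,1,\dots\}\cap[\eta,1]$. Let $\mathcal G$ consist of the polynomials
$$G(t)=\prod_{i=1}^k(1-t^2/s_i^2)^{d^i},\qquad0\le k\le K,\quad s_1\le\dots\le s_k\text{ in }\Sigma.$$
Finally, put $\kappa=\eta^p\varepsilon^{4d^K}$ and $\rho=\eta d^{-K/2}/2$.

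*Parameters.* For $\delta_0(K)$ small, $\Lambda$ is large. We then have $\log(1/\varepsilon)\le2\Lambda$ and $8K\le d\le13K\Lambda$. Consequently
$$\kappa\omega=c_*\varepsilon^{p+4d^K}\ge e^{-11\Lambda d^K}\ge\sigma,\qquad\alpha^d\le e^{-8K\Lambda}\le\frac{c_*\varepsilon^{p+4}}{KR}.\tag{14}$$
Every $G\in\mathcal G$ has degree at most $4d^K$ and is bounded by $\varepsilon^{-4d^K}$ on $[-1,1]$. Since $\Lambda d^K=O(\Lambda^{K+1})$, all conditions in (3) hold for large $\Lambda$.

*Exclusion.* Let $f$ be at least $\Delta/4$ from all tones, and let $\phi$ be the nearest center. Then $t=\psi(f-\phi)$ satisfies $|t|\le\rho$. Among the tones within $7u$ of $\phi$, list those with $|t_i|>\eta$ in the order $|t_1|\le\dots\le|t_k|$. Let $s_i$ be the least element of $\Sigma$ with $s_i\ge|t_i|$, and use the corresponding $G$.

At $t_i$, the $i$-th factor $1-t_i^2/s_i^2$ lies in $[0,\alpha]$. Later factors lie in $[0,1]$, and earlier factors have modulus at most $\varepsilon^{-2}$. By (14),
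$$|G(t_i)|\le\alpha^{d^i}\varepsilon^{-4d^{i-1}}=(\alpha^d\varepsilon^{-4})^{d^{i-1}}\le\frac{c_*\varepsilon^p}{KR}=\frac{\omega\eta^p}{KR}.$$
These tones are therefore nulled.

The other tones in the window are near, because $0\le G\le1$ on $[-\eta,\eta]$. When $B=0$ there are no such tones, since every tone in the window has $|t_i|\ge\pi\varepsilon/2-\rho>\varepsilon$. Moreover,
$$G(t)\ge1-2d^K\rho^2/\eta^2=1/2.$$
Lemma 2(b) excludes $f$, and correctness follows as in Appendix D.

*Counting.* The last two factors in (6) are bounded in terms of $K$, by (14) and the choice of $\eta$ and $B$. Also $|\mathcal G|\le(5\Lambda/\alpha)^K$, and the logarithm in (6) is at most $C\Lambda\log n$. By (2),
$$1/\rho\le C\Lambda^{K/2}\,q\,\max\{1,\delta^{-1}\min\{1,R/2^b\}^{1/p}\}.$$
The total power of $\Lambda$ is $5K/2+3\le4K$. ∎

*Proof of Corollary 1.* Let $F(z)=\prod_{k\ge2}(z-e^{j2\pi f_k})$. Then $\sum_lF_lx_l=c_1F(e^{j2\pi f_1})$, which gives $\max_{l<K}|x_l|\ge(2\Delta)^{K-1}$. Hence the largest of the $4K$ numbers $\pm\Re x_l,\pm\Im x_l$ with $0\le l<K$, call it $r$, lies in $[\Delta^{K-1},KR]$. The signs of their pairwise differences identify which one it is.

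The signal $\tilde{\boldsymbol x}=KR\boldsymbol x/r$ belongs to $\mathcal X(K,\Delta,KR^2\Delta^{1-K})$. Comparing $\Re\langle\boldsymbol a,\tilde{\boldsymbol x}\rangle$ with a threshold $t$ amounts to finding the sign of $KR\,\Re\langle\boldsymbol a,\boldsymbol x\rangle-tr$. For each of the $4K$ candidates for $r$, this is a real-linear functional of $\boldsymbol x$, so it can be realized by a sign measurement. Imaginary parts are handled in the same way.

Take these measurements for all candidates in advance, and apply Theorem 3 to $\tilde{\boldsymbol x}$ with $b=1$ and $\alpha=1/2$. ∎

## Appendix F: Proof of Theorem 4

Use the pair (11) with $p=3$, and add the tone $\zeta'\boldsymbol v(f+r)$ to both signals. Here $\zeta'$ is an independent copy of $\zeta$, and $r$ is uniform on $[r_0,2r_0]$ with $r_0=\sqrt\delta/n$. For small $\delta$, both signals are admissible and no output is correct for both.

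Given $f$ and $r$, apply Lemma 3 with $Z=\max\{|S|,|P(f+r)|\}$. It bounds the conditional expectation of $\mathrm{He}^2$ by
$$C\min\Big\{1,\ \frac{|D|}{|S|},\ \frac{|D|}{|P(f+r)|},\ \frac{|D|^2}{\sigma^2}\Big\}.\tag{15}$$

Let $k=2\chi+8$. Let $\Pi$ be the Taylor polynomial of degree $k-1$ of $r\mapsto P(f+r)$ at zero, and let $E(f)$ be its maximal error on $[0,2r_0]$. Then
$$E(f)\le(2r_0)^{k-1}\int_0^{2r_0}|P^{(k)}(f+r)|\,dr,$$
so $\|E\|_2\le C\delta^{\chi+4}$. The set where $E>\delta^{\chi+3}$ thus has measure at most $C\delta^2$. On the set where $|D|\le\delta^{\chi+1}$, the quantity (15) is at most $C\delta^2$.

For every other $f$ we have $E\le\delta^2|D|$. We use two standard inequalities for a polynomial of degree less than $k$ on an interval $I$ [21]:

- Markov's inequality, $\|\Pi'\|_\infty\le2k^2\|\Pi\|_\infty/|I|$;
- Remez's inequality, $|\{|\Pi|\le\lambda\|\Pi\|_\infty\}|\le4\lambda^{1/k}|I|$ for $0<\lambda\le1$.

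On $I=[0,2r_0]$, Markov's inequality gives
$$|D|\le(\Delta/2)^3\|\Pi'''\|_\infty+8E\le C\delta^{3/2}\|\Pi\|_\infty+8E.$$
Hence $\|\Pi\|_\infty\ge c\delta^{-3/2}|D|$. By Remez's inequality, $|\Pi(r)|\ge2\delta^{-1/2}|D|$ except with probability $C\delta^{1/k}$ over $r$. In that event $|P(f+r)|\ge\delta^{-1/2}|D|$. It follows that
$$\mathbb E_r\min\{1,|D|/|P(f+r)|\}^{1/2}\le C\delta^{1/k}.$$
By (9),
$$\int\min\{1,|D|/|S|\}^{1/2}df=\int_0^1|\{|D|>\lambda^2|S|\}|\,d\lambda\le C\delta.$$

The minimum in (15) is at most the product of these two square roots. Therefore $\mathbb E\,\mathrm{He}^2\le C\delta^{1+1/k}+C\delta^2$, and (8) completes the proof. ∎

## References

[1] H. Fu and Y. Chi, "Quantized spectral compressed sensing: Cramer–Rao bounds and recovery algorithms," arXiv:1710.03654.

[2] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, 1992.

[3] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," preprint, 2015.

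[4] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

[5] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, 2021.

[6] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," arXiv:1104.3160.

[7] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[8] N. Matsumoto and A. Mazumdar, "Learning sparse generalized linear models with binary outcomes via iterative hard thresholding," arXiv:2502.18393.

[9] J. N. Laska and R. G. Baraniuk, "Regime change: Bit-depth versus measurement-rate in compressive sensing," arXiv:1110.3450.

[10] M. Slawski and P. Li, "Linear signal recovery from $b$-bit-quantized linear measurements," arXiv:1607.02649.

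[11] C. S. Güntürk and W. Li, "Quantization for spectral super-resolution," arXiv:2103.00079.

[12] S. Gopi, P. Netrapalli, P. Jain, and A. Nori, "One-bit compressed sensing: Provable support and vector recovery," *Proc. ICML*, 2013.

[13] N. Shlezinger, Y. C. Eldar, and M. R. D. Rodrigues, "Hardware-limited task-based quantization," *IEEE Trans. Signal Process.*, 2019.

[14] R. N. Bracewell, "Detecting nonsolar planets by spinning infrared interferometer," *Nature*, 1978.

[15] M. Tsang, R. Nair, and X.-M. Lu, "Quantum theory of superresolution for two incoherent optical point sources," *Phys. Rev. X*, 2016.

[16] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Proc. ICALP*, 2002.

[17] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Nearly optimal sparse Fourier transform," *Proc. STOC*, 2012.

[18] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, 1969.

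[19] P. Koosis, *Introduction to $H_p$ Spaces*, 2nd ed., Cambridge Univ. Press, 1998.

[20] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, 1999.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
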